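# On the Bounding Boxes of Symmetrized Bregman Centroids

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask when a symmetrized Bregman centroid is a mean in each of its coordinates, so that it stays in the bounding box of every data set. The answer depends on the coordinates, and we allow arbitrary smooth ones. For analytic generators in dimension $d\ge3$ that do not split as sums, we prove that suitable coordinates exist in exactly four cases, up to affine changes, scaling and Legendre duality. These are the log normalizers of the multinomial, negative multinomial and negative multinomial–gamma families, and the logarithmic barrier of the Lorentz cone. Only in the first three cases can the coordinates also confine the two sided centroids. As applications, we show that ratios of two bins are essentially the only features of a histogram with at least four bins that the symmetrized Kullback–Leibler centroid never overshoots, and that multivariate normals have no such feature.

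## 1 Introduction

Image retrieval and speech systems often replace a cluster of histograms or Gaussians by one representative, computed as a centroid inside a $k$-means loop [1]. One expects this representative to behave like an average: if a feature lies between two values for all members of the cluster, it should do so for the representative. The center of mass passes this test for every linear feature. Entropic centroids need not.

We call *generator* a real-analytic function $F$ on an open convex set $\mathcal X\subset\mathbb R^d$ whose Hessian $H$ is positive definite and whose gradient tends to infinity at the boundary of $\mathcal X$. Log normalizers of minimal regular exponential families are examples. We write $p'=\nabla F(p)$. The Legendre conjugate $F^*$ is a generator on the open convex set $\nabla F(\mathcal X)$ [11, Theorem 26.5]. The Bregman divergence and its symmetrization are
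$$D_F(p\|q)=F(p)-F(q)-\langle p-q,q'\rangle,\qquad S_F(p;q)=\tfrac12\langle p-q,p'-q'\rangle .$$

Consider points $p_1,\dots,p_n$ with positive weights $w_i$ summing to one. Their *sided centroids* are given by $c_R=\sum_i w_ip_i$ and $c_L'=\sum_i w_ip_i'$. A *symmetrized centroid* is any minimizer $c$ of $\sum_i w_iS_F(p_i;c)$.

Minimizers exist. Indeed, fix $p$ and a small $r>0$. The inequalities $D_F(p+ru\|q)\ge0$ for unit vectors $u$ give $D_F(p\|q)\ge r\|q'\|-O(1)$, and dually $D_F(q\|p)\ge r\|q\|-O(1)$. So $S_F(p;\cdot)$ has compact sublevel sets in $\mathcal X$. Every minimizer satisfies
$$\sum_i w_i\,\xi_c(p_i)=0,\qquad\text{where}\quad \xi_c(p)=(p-c)+H_c^{-1}(p'-c').\tag{1}$$

Nielsen and Nock [9, Section 4.1 and Appendix C] observed that the symmetrized centroid of two histograms can exceed both of them in some bins, while no such overshoot occurs in the natural parameters. This suggests a question: *for which generators can a change of coordinates remove all overshoot?*

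We call a smooth function $t:\mathcal X\to\mathbb R$ **internal** if
$$\min_i t(p_i)\le t(c)\le\max_i t(p_i)\tag{2}$$
for every symmetrized centroid $c$ of every weighted point set. We call it **fully internal** if (2) also holds for $c_R$ and $c_L$. A (fully) **internal chart** is a list of $d$ (fully) internal functions whose differentials are independent at some point.

### 1.1 Related work, contributions and outline

The observation in [9] is explained there by viewing the sided centroids as generalized means and placing the symmetrized centroid on a geodesic between them. This does not give a general principle. A multivariate generalized mean can leave the bounding box, as Nielsen later noted [8, Section 3]. The symmetrized centroid can also leave the geodesic: for the Itakura–Saito divergence it is the coordinatewise geometric mean of $c_R$ and $c_L$, which generally needs a different geodesic parameter in each coordinate. We assume neither this location nor uniqueness.

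The closest classification we know is that of the *diagonal* exponential families by Bar-Lev et al. [2]. It bears on the special case where $F$ is a log normalizer and the chart consists of the natural parameters (Appendix A). Barndorff-Nielsen and Blæsild [3] studied foliations that are affine in both dual coordinate systems, with parallel leaves in one of them. Ohara and Ishi [10] described such doubly flat submanifolds of the simplex by subalgebras. The level sets of our charts are not assumed parallel, and need not be flat in either system.

Our contributions are the following.

- In Section 2, we give a sufficient condition for internality, construct internal charts for four generators, and reduce the question to generators that do not split as sums.
- In Section 3, we prove that these four are the only such generators with an internal chart when $d\ge3$. The statement fails for $d=2$ (Appendix A), and we do not classify that case.
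- In Section 4, we describe the individual internal functions in the two applications of [9]:
  - For histograms with at least four bins, those without critical points are the monotone functions of a ratio of two bins.
  - For multivariate normals, they are all constant. Among centered multivariate normals, only the bivariate family has nonconstant ones.

The four generators themselves are classical. Three belong to Casalis' simple quadratic families [4] and have constant Hessian sectional curvature [6, 12, 13]. The fourth has a parallel third derivative, a condition studied by Hildebrand [7]. What is new is that the bounding box property, in any chart, forces one of these two structures.

## 2 Internal charts of Bregman centroids

### 2.1 From sided to symmetrized centroids

Inequality (2) for $c_R$ says that all sets $\{t\le s\}$ and $\{t\ge s\}$ are convex. For $c_L$, it says the same in the gradient coordinates.

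**Theorem 2.1.** *Let $t$ be smooth and satisfy (2) for both sided centroids. If $dt_q\ne0$, then for all $p$ the three numbers*
$$t(p)-t(q),\qquad dt_q(p-q),\qquad dt_q\big(H_q^{-1}(p'-q')\big)$$
*have the same sign in $\{-,0,+\}$. If $t$ has no critical point, it is fully internal.*

**Proof.** If $t(p)\le t(q)$, then $t\le t(q)$ on the segment $[q,p]$, so $dt_q(p-q)\le0$. Thus $dt_q(p-q)>0$ implies $t(p)>t(q)$, and likewise with both signs reversed. By continuity, $dt_q(p-q)=0$ implies $t(p)=t(q)$. The same argument in gradient coordinates handles the third number.

Now let $c$ be a symmetrized centroid with $dt_c\neq0$. If (2) failed, the numbers $dt_c(\xi_c(p_i))$ would be all positive or all negative. This contradicts (1). ∎

In particular, the coordinate of a univariate generator is fully internal.

### 2.2 Four generators

Put $[\theta,\tilde\theta]=\theta_d\tilde\theta_d-\sum_{j<d}\theta_j\tilde\theta_j$, and consider:

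| Generator | Domain | Origin |
|---|---|---|
| $F_1=\log(1+\sum_{j\le d}e^{\theta_j})$ | $\mathbb R^d$ | multinomial |
| $F_2=-\log(1-\sum_{j\le d}e^{\theta_j})$ | $\sum_j e^{\theta_j}<1$ | negative multinomial |
| $F_3=-\log(\theta_d-\sum_{j<d}e^{\theta_j})$ | $\sum_{j<d}e^{\theta_j}<\theta_d$ | negative multinomial–gamma |
| $F_4=-\log[\theta,\theta]$ | $[\theta,\theta]>0,\ \theta_d>0$ | Lorentz cone |

**Theorem 2.2.** *The coordinates $\theta_1,\dots,\theta_d$ form a fully internal chart for $F_1$, $F_2$ and $F_3$. The functions $[\theta,\theta]$ and $\theta_j/\theta_d$, $j<d$, form an internal chart for $F_4$.*

**Proof.** Write $\eta=\theta'$. For $F_1$ and $F_2$ we have $e^{\theta_j}=\eta_j/(1\mp\sum_l\eta_l)$, respectively. For $F_3$ we have
$$e^{\theta_j}=\frac{\eta_j}{-\eta_d}\quad(j<d),\qquad \theta_d=\frac{1+\sum_{l<d}\eta_l}{-\eta_d}.$$
All denominators are positive. Sublevel and superlevel sets of $\theta_j$ are therefore convex in both systems, and Theorem 2.1 applies.

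For $F_4$, write $p_i=e^{s_i}\omega_i$ and $c=e^s\omega$, with $[\omega_i,\omega_i]=[\omega,\omega]=1$. Then
$$S_{F_4}(p_i;c)=2\cosh(s-s_i)\,[\omega,\omega_i]-2,\qquad [\omega,\omega_i]\ge1 .$$
Stationarity in $s$ gives $\sum_iw_i\sinh(s-s_i)[\omega,\omega_i]=0$, so $\min s_i\le s\le\max s_i$. Stationarity in $\omega$ makes $\omega$ proportional to $\sum_iw_i\cosh(s-s_i)\,\omega_i$. Hence $c$ is a positive linear combination of the $p_i$, which gives (2) for the ratios. ∎

### 2.3 Equivalent and decomposable generators

Two generators are *equivalent* if one is obtained from the other by invertible affine changes of variables, positive scaling, addition of affine functions and Legendre conjugation. These operations preserve symmetrized centroids and the unordered pair of sided centroids.

Generators that agree on an open set coincide. By analyticity they agree on the convex intersection of their domains, and the boundary condition on the gradient then forces the domains to be equal. It is therefore enough to identify a generator locally.

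We call $F$ *decomposable* if its Hessian is everywhere block diagonal in some linear coordinates $(x,y)$, with both blocks nonempty. Convexity of $\mathcal X$ then gives $F=G_1(x)+G_2(y)$. By the boundary condition, $\mathcal X$ is a product and $G_1,G_2$ are generators.

**Lemma 2.3.** *The generator $G_1(x)+G_2(y)$ has a (fully) internal chart if and only if both $G_1$ and $G_2$ do.*

**Proof.** All centroids are computed separately in $x$ and in $y$, so charts of the summands can be concatenated. Conversely, take a chart of the sum with independent differentials at $(x_0,y_0)$. Data in the slice $y=y_0$ have their centroids in that slice. The restrictions of the chart functions are thus (fully) internal for $G_1$, and a subset of them is a chart at $x_0$. The same holds for $G_2$. ∎

## 3 Classification of the generators with an internal chart

**Theorem 3.1.** *Let $F$ be an indecomposable generator in dimension $d\ge3$.*

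1. *It has an internal chart if and only if it is equivalent to $F_1$, $F_2$, $F_3$ or $F_4$.*
2. *It has a fully internal chart if and only if it is equivalent to $F_1$, $F_2$ or $F_3$.*

Together with Lemma 2.3, this settles the question for every generator with no indecomposable bivariate summand. Sufficiency is Theorem 2.2. The proof of necessity in part 1 uses (2) only when all the values $t(p_i)$ are equal. The list therefore does not grow if we tolerate an overshoot of any fixed multiple of $\max t(p_i)-\min t(p_i)$.

### 3.1 Geometry of the level sets

We recall some standard Hessian geometry [13]. Let $g(X,Y)=\langle HX,Y\rangle$ and $|X|^2=g(X,X)$, and let $C$ be the third derivative of $F$. Orthogonality always refers to $g$. Define a commutative product on each tangent space by
$$g(X\circ Y,Z)=C(X,Y,Z),\qquad L_XY=X\circ Y .$$
The Levi-Civita connection and its curvature are
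$$\bar\nabla_XY=\partial_XY+\tfrac12X\circ Y,\qquad R(X,Y)=-\tfrac14[L_X,L_Y].\tag{3}$$
For orthonormal $X,Y$, the sectional curvature is thus given by
$$4\sec(X,Y)=|X\circ Y|^2-g(X\circ X,Y\circ Y).\tag{4}$$
The tensor $Q=\bar\nabla C$ is totally symmetric, and
$$Q(Y,Y,Y,Y)=\partial_Y^4F-\tfrac32|Y\circ Y|^2.\tag{5}$$
Legendre conjugation preserves $g$ and changes the signs of $C$ and $Q$.

Near a regular point of a function $t$, let $T=\ker dt$ and let $N$ be a unit normal to $T$. We write $B(u,v)=C(N,u,v)$ for $u,v\in T$, and also view $B$ as a self-adjoint operator on $T$. Thus $B=0$ means $T\circ T\subset T$.

**Lemma 3.2.** *If $t$ is internal, its level sets are totally geodesic near regular points, and*
$$g(N\circ u,\;v\circ w)=0\qquad(u,v,w\in T).\tag{6}$$
*If $t$ is fully internal, then $B=0$.*

**Proof.** Let $p,q$ lie on a regular piece $\Sigma$ of a level set. Give them weights $\varepsilon$ and $1-\varepsilon$, and let $c_\varepsilon$ be a symmetrized centroid. Since $(1-\varepsilon)S_F(q;c_\varepsilon)\le\varepsilon S_F(p;q)$, we have $c_\varepsilon\to q$ as $\varepsilon\to0$. Using $\xi_c(q)=2(q-c)+O(\|q-c\|^2)$ in (1), we get
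$$c_\varepsilon=q+\tfrac\varepsilon2\,\xi_q(p)+o(\varepsilon).$$
As $t(c_\varepsilon)=t(q)$, the vector $\xi_q(p)$ is tangent to $\Sigma$. That is,
$$\langle N_q,\;H_q(p-q)+p'-q'\rangle=0\qquad(p,q\in\Sigma).$$
Differentiating twice along a curve $p(s)$ in $\Sigma$ gives
$$\langle N_q,\;H_q\ddot p+H_p(\ddot p+\dot p\circ\dot p)\rangle=0 .$$
At $q=p$ this reads $g(N,\bar\nabla_{\dot p}\dot p)=0$, so $\Sigma$ is totally geodesic.

We may therefore take for $p(s)$ a geodesic with velocity $v\in T$. Then $\ddot p=-\frac12v\circ v$, and the last display becomes $\langle N_q,(H_p-H_q)(v\circ v)\rangle=0$. Differentiating in $q$ at $q=p$ along $u\in T$ gives $C(N,u,v\circ v)=0$. Polarization gives (6).

If $t$ is fully internal, Theorem 2.1 gives $dt_q\big(H_q^{-1}((q+sv)'-q')\big)=0$ for $v\in T$. Two derivatives in $s$ give $v\circ v\in T$. ∎

**Lemma 3.3.** *Suppose that (6) holds at a point where $B\ne0$. Let $K=\ker B\subset T$, and let $I$ be its orthogonal complement in the whole tangent space. Then $I\circ K=0$. If $K=0$ and $d\ge3$, there is a number $\lambda$ such that*
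$$N\circ N=\lambda N,\qquad N\circ u=Bu,\qquad u\circ v=B(u,v)N\qquad(u,v\in T).\tag{7}$$

**Proof.** Let $z$ be the component of $N\circ N$ in $T$. Then $N\circ u=Bu+g(z,u)N$, and (6) reads
$$C(Bu,v,w)+g(z,u)B(v,w)=0 .$$
Taking $u\in K$ gives $g(z,u)=0$, so $N\circ K=0$. Taking $v\in K$ then gives $(Bu)\circ K=0$. Since $I$ is spanned by $N$ and the range of $B$, we get $I\circ K=0$.

If $B$ is invertible, the identity says that $C(u,v,w)=\ell(u)B(v,w)$ on $T$, where $\ell(u)=-g(z,B^{-1}u)$. Symmetry of $C$ gives $\ell(u)Bv=\ell(v)Bu$. As $\dim T\ge2$, this forces $\ell=0$ and $z=0$, which is (7). ∎

### 3.2 Splitting and curvature

Let $\mathrm{Ann}=\{X:L_X=0\}$. A distribution is *autoparallel* if it contains $\bar\nabla_XY$ for all its sections $X,Y$.

**Lemma 3.4.** *On an open set, let $I$ and $K$ be nonzero smooth distributions that are orthogonal complements, with $I\circ K=0$ and $K$ autoparallel. If $I$ is autoparallel, or if $\mathrm{Ann}=0$, then $F$ is decomposable.*

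**Proof.** Let $X,Y$ be sections of $I$ and $U,V$ sections of $K$. Expanding the covariant derivatives gives
$$(\bar\nabla_UC)(V,X,Y)=0,\qquad(\bar\nabla_XC)(Y,U,V)=-C(\bar\nabla_XY,U,V).$$
The left sides are equal because $Q$ is symmetric. So the $K$-component of $\bar\nabla_XY$ lies in $\mathrm{Ann}$, and $I$ is autoparallel under either hypothesis.

Orthogonal complements that are both autoparallel are parallel. Both are also invariant under every $L_Z$, because $I\circ K=0$. By (3), they are locally constant subspaces of $\mathbb R^d$. The Hessian is thus block diagonal on an open set, and everywhere by analyticity. ∎

From now on, $F$ is indecomposable, $d\ge3$, and $t_1,\dots,t_d$ is an internal chart with associated $T_i,N_i,B_i$. Let $e_i$ be the unit vector along the $i$-th coordinate line. A *coordinate subspace* is the span of some of the $e_i$. It is an intersection of some of the $T_j$, so it is autoparallel by Lemma 3.2.

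Let $\Gamma$ be the graph on $\{1,\dots,d\}$ that joins $i$ and $j$ when $g(e_i,e_j)\ne0$. By semicontinuity, we can choose a ball on which the $dt_i$ are independent and on which $\Gamma$, $\dim\mathrm{Ann}$ and the ranks of the $B_i$ are constant. We work on this ball.

**Lemma 3.5.** *(a) $\mathrm{Ann}=0$. (b) If $i\neq j$ are not adjacent in $\Gamma$, then $R(e_i,e_j)=0$. (c) If $\Gamma$ is connected, then $g$ has constant sectional curvature.*

**Proof.** (a) If $N_i$ is not orthogonal to $\mathrm{Ann}$, then $T_i+\mathrm{Ann}=\mathbb R^d$, so (6) holds for all vectors $u,v,w$. Taking $v=N_i$ and $w=u$ gives $N_i\in\mathrm{Ann}$. Each $N_i$ therefore lies in $\mathrm{Ann}$ or in $\mathrm{Ann}^\perp$, with the same alternative throughout the ball. Hence both spaces are coordinate subspaces, and by Lemma 3.4 one of them is zero. If $\mathrm{Ann}^\perp=0$, then $F$ is quadratic and thus decomposable. So $\mathrm{Ann}=0$.

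(b) For $l\ne i,j$, the skew operator $R(e_i,e_j)$ preserves $T_l$, so it kills $N_l$. These $N_l$ span the orthogonal complement of $e_i$ and $e_j$. It follows that every $e_i\wedge e_j$ is an eigenvector of the self-adjoint curvature operator. Its eigenvalue is the sectional curvature $\sigma_{ij}$ of that plane.

If $i,j$ are not adjacent, their coordinate surfaces have metric $h_i\,dt_i^2+h_j\,dt_j^2$. Their coordinate lines are geodesics, so $\partial_jh_i=\partial_ih_j=0$. These totally geodesic surfaces are therefore flat, and $\sigma_{ij}=0$.

(c) Suppose that $\{i,j,l\}$ induces a connected subgraph. The Gram matrix of $e_j\wedge e_l$, $e_l\wedge e_i$, $e_i\wedge e_j$ is a multiple of the inverse of the Gram matrix of $e_i,e_j,e_l$. So it cannot be permuted into block diagonal form. Eigenvectors with distinct eigenvalues are orthogonal, and hence $\sigma_{ij}=\sigma_{jl}=\sigma_{il}$.

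All edges of $\Gamma$ therefore carry the same value. If $\Gamma$ is not complete, it has an induced path with two edges, and that value is $0$ by (b). In either case all the $\sigma_{ij}$ agree, so the curvature operator is scalar. Schur's lemma makes the scalar constant. ∎

### 3.3 Curved level sets: the Lorentz cone

The next lemma concerns a single internal function.

**Lemma 3.6.** *Let $t$ be internal for an indecomposable generator with $d\ge3$. Suppose that, on a ball, $dt\ne0$, $\mathrm{Ann}=0$, and $B$ has constant positive rank. Then $B$ is invertible, (7) holds, and the sectional curvature is not constant. If moreover $\bar\nabla_NN=0$, the generator is equivalent to $F_4$.*

**Proof.** The normal $N$ is parallel along each level set. Hence $(\bar\nabla_uB)(v,w)=Q(N,u,v,w)$ is symmetric in $u,v,w\in T$. For sections $U,V$ of $K=\ker B$, this gives
$$-B(\bar\nabla_UV,w)=(\bar\nabla_UB)(V,w)=(\bar\nabla_wB)(U,V)=0 .$$
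So $K$ is autoparallel. Lemmas 3.3 and 3.4 give $K=0$, and (7) follows.

Let $\beta_1,\dots,\beta_{d-1}\ne0$ be the eigenvalues of $B$, with orthonormal eigenvectors $v_i$. By (4),
$$4\sec(v_i,v_j)=-\beta_i\beta_j,\qquad4\sec(N,v_i)=\beta_i(\beta_i-\lambda).\tag{8}$$
Put $\kappa=\bar\nabla_NN\in T$. For a section $u$ of $T$, the normal component of $\bar\nabla_Nu$ is $-g(\kappa,u)N$. Differentiating $C(u,v,w)=0$ along $N$ therefore gives
$$(\bar\nabla_uB)(v,w)=g(\kappa,u)B(v,w)+g(\kappa,v)B(u,w)+g(\kappa,w)B(u,v).$$
Taking the trace against $B^{-1}$, we obtain
$$u(\log|\det B|)=(d+1)\,g(\kappa,u).$$
Suppose that the curvature is constant. By (8) it is nonzero and $|\det B|$ is constant, so $\kappa=0$. But then $N$ is parallel and $\sec(N,v_i)=0$, a contradiction.

Now assume $\kappa=0$. Then $N$ is parallel, and (8) gives $B=\lambda\,\mathrm{Id}$ with $\lambda\ne0$. For $X=xN+v$ with $v\in T$, we get
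$$C(X,X,X)=\lambda\,(x^3+3x|v|^2).\tag{9}$$
Thus $C/\lambda$ is parallel and $Q=d\lambda\otimes C/\lambda$. Since $L_N=\lambda\,\mathrm{Id}$, symmetry of $Q$ gives $d\lambda(X)Y=d\lambda(Y)X$ for all $X,Y$. So $d\lambda=0$ and $Q=0$.

We compare with $F_4$ at $o=(0,\dots,0,1)$. For $X=(y,x)\in\mathbb R^{d-1}\times\mathbb R$ and $a_\pm=x\pm\|y\|$, we have $F_4(o+sX)=-\sum_\pm\log(1+sa_\pm)$. This gives
$$|X|^2=\sum a_\pm^2,\quad C(X,X,X)=-2\sum a_\pm^3,\quad|X\circ X|^2=4\sum a_\pm^4,\quad\partial_X^4F_4=6\sum a_\pm^4 .$$
So at $o$, the generator $F_4$ satisfies $Q=0$ and (9) with $|\lambda|=\sqrt2$. Lorentz transformations and dilations act transitively on its domain and change $F_4$ by constants, so $Q=0$ everywhere.

After scaling and an affine change of variables, our generator has the same second and third derivatives as $F_4$ at $o$. By (5), the equation $Q=0$ determines all higher derivatives from these. The two functions thus differ by an affine function. ∎

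**Corollary 3.7.** *If some $B_i$ is nonzero, then $F$ is equivalent to $F_4$.*

**Proof.** Say $B=B_d\ne0$. By Lemma 3.6, $B$ is invertible, and (7) gives
$$[L_u,L_v]w=B(v,w)Bu-B(u,w)Bv\qquad(u,v,w\in T_d).$$
Hence $R(e_i,e_j)\ne0$ for $i<j<d$, and $1,\dots,d-1$ are pairwise adjacent by Lemma 3.5(b). The curvature is not constant, so $\Gamma$ is disconnected by Lemma 3.5(c). The vertex $d$ is therefore isolated, which means that $N_d=\pm e_d$. Coordinate lines are geodesics, so $\bar\nabla_{N_d}N_d=0$, and Lemma 3.6 concludes. ∎

### 3.4 Flat level sets: the multinomial types

We now assume that all the $B_i$ vanish. Every coordinate subspace is then closed under $\circ$.

**Lemma 3.8.** *The metric has constant nonzero sectional curvature.*

**Proof.** Suppose that $\Gamma$ is disconnected. Then there are two nonzero coordinate subspaces $I,K$ that are orthogonal complements. Both are closed under $\circ$, so $C(I,I,K)=C(I,K,K)=0$, that is, $I\circ K=0$. This contradicts Lemma 3.4. By Lemma 3.5(c), the curvature is constant.

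Suppose that it is zero. Then the self-adjoint operators $L_X$ commute. At each point they have a common orthonormal eigenbasis $f_r$, with $f_r\circ f_s=0$ for $r\ne s$ and $f_r\circ f_r=\ell_rf_r$. Here $\ell_r\ne0$ because $\mathrm{Ann}=0$.

Write $N_i=\sum_r x_rf_r$. The quadratic form $C(N_i,v,v)=\sum_r\ell_rx_rv_r^2$ vanishes on a hyperplane, so at most two of the $x_r$ are nonzero. If these are $x_r$ and $x_s$, testing $v=x_sf_r-x_rf_s$ gives $x_r/\ell_r+x_s/\ell_s=0$. Then $N_i$ is orthogonal to $\sum_rf_r/\ell_r$.

The $N_i$ form a basis, so this cannot happen for all $i$. At each point, some $N_i$ is therefore one of the $\pm f_r$, and $N_i\circ T_i=0$. These $d$ closed conditions cover the ball, so one of them holds on an open set. Lemma 3.4 with $K=T_i$ gives a contradiction. ∎

Scale $F$ so that the curvature is $k/4$ with $k=\pm1$. Let $Q_0$ be the symmetric tensor defined by
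$$Q_0(Y,Y,Y,Y)=|Y\circ Y|^2+4k|Y|^4 .$$
At a point, adjoin a unit to the tangent space and define a commutative algebra
$$\mathcal A=\mathbb R1\oplus\mathbb R^d,\qquad XY=X\circ Y+k\,g(X,Y)\,1 .\tag{10}$$
By (3), having curvature $k/4$ at that point is equivalent to the identity $X(YZ)=Y(XZ)$, and hence to associativity of $\mathcal A$. Let $E:\mathcal A\to\mathbb R$ be the coefficient of $1$. On $\ker E$ we have $g(X,Y)=kE(XY)$ and $C(X,Y,Z)=kE(XYZ)$. We compare $F$ with the cumulant function of $E$.

**Lemma 3.9.** *Let $\mathcal A$ be a finite-dimensional commutative associative unital algebra, and let $k=\pm1$. Let $E$ be a linear form with $E(1)=1$ such that $kE(X^2)$ is positive definite on $\ker E$. Near $0\in\ker E$, put*
$$\Phi(X)=k\log E(e^X).$$
*The second and third derivatives of $\Phi$ at $0$ are $kE(XY)$ and $kE(XYZ)$. Its metric has constant curvature $k/4$, and it satisfies $Q=-\frac12Q_0$.*

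**Proof.** Put $E_X(Z)=E(e^XZ)/E(e^X)$ and $\bar Y=Y-E_X(Y)1$. The second, third and fourth derivatives of $k\Phi$ at $X$ along $Y$ are the cumulants
$$E_X(\bar Y^2),\qquad E_X(\bar Y^3),\qquad E_X(\bar Y^4)-3E_X(\bar Y^2)^2 .$$
The first two show that $\bar Y\bar Z=\overline{Y\circ Z}+k\,g(Y,Z)1$, for the metric and product of $\Phi$. So the algebra (10) of $\Phi$ at $X$ is isomorphic to $\mathcal A$, and the curvature is $k/4$. The third now gives $\partial_Y^4\Phi=|Y\circ Y|^2-2k|Y|^4$, and we apply (5). ∎

**Lemma 3.10.** *On a smaller ball, $F$ satisfies $Q=\frac12Q_0$ or $Q=-\frac12Q_0$.*

**Proof.** *Step 1: the multiplication table.* For $i\ne j$, write
$$e_i\circ e_i=\lambda_ie_i,\qquad e_i\circ e_j=\alpha_{ji}e_i+\alpha_{ij}e_j,\qquad\gamma_{ij}=g(e_i,e_j).$$
Comparing the coefficients of $e_j$ and $e_i$ in $(e_ie_i)e_j=e_i(e_ie_j)$ gives
$$\alpha_{ij}^2=\lambda_i\alpha_{ij}+k,\qquad\alpha_{ij}\alpha_{ji}=-k\gamma_{ij}.$$
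In particular $\alpha_{ij}\ne0$ and $\gamma_{ij}\ne0$. Put $\delta_{ij}=\lambda_i-2\alpha_{ij}$ and $\Delta_i=\lambda_i^2+4k$, so that $\delta_{ij}^2=\Delta_i$.

If $\Delta_i=0$, then $|\alpha_{ij}|=1$. Since $|\gamma_{ij}|<1$, at most one $\Delta_i$ vanishes, and the others are positive. As $d\ge3$, we may renumber and shrink the ball so that $\Delta_1,\Delta_2>0$.

*Step 2: $Q$ is a multiple of $Q_0$.* For a symmetric 4-tensor $P$, let $P(X,Y,Z)$ denote the vector dual to $P(X,Y,Z,\cdot)$. Consider two linear conditions on $P$:

(i) $P(X,Y,Z)$ lies in every coordinate subspace containing $X,Y,Z$.

(ii) $2P(Z,X,Y,X\circ Y)=P(Z,X,X,Y\circ Y)+P(Z,Y,Y,X\circ X)$ for all $X,Y,Z$.

The tensor $Q$ satisfies (i) because it is the covariant derivative of $\circ$, and coordinate subspaces are autoparallel and closed under $\circ$. It satisfies (ii) by covariant differentiation of the constant curvature identity
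$$|X\circ Y|^2-g(X\circ X,Y\circ Y)=k\big(|X|^2|Y|^2-g(X,Y)^2\big).$$
The tensor $Q_0$ satisfies (i) because $Q_0(X,Y,Z)$ is a combination of terms of the form $(X\circ Y)\circ Z$ and $g(X,Y)Z$. It satisfies (ii) by the same differentiation applied to $\Phi$, which has the same $g$ and $C$ as $F$ at the chosen point.

Use subscripts for components in the basis $e_i$. Put $b=Q_{1111}/\Delta_1$ and $P=Q-bQ_0$, so that $P_{1111}=0$. By (i), $P_{iiij}=\gamma_{ij}P_{iiii}$. Taking $Z=X=e_i$ and $Y=e_j$ in (ii) gives
$$\delta_{ji}\gamma_{ij}P_{iiii}+\delta_{ij}P_{iijj}=0 .$$
The pair $(1,j)$ gives $P_{11jj}=0$, and then the pair $(j,1)$ gives $P_{jjjj}=0$. Since $\delta_{ij}$ and $\delta_{ji}$ are not both zero, all the $P_{iijj}$ vanish. So all components with at most two distinct indices are zero.

By (i), $P(e_i,e_i,e_j)$ lies in the span of $e_i,e_j$. It is orthogonal to both, so it is zero. Hence every component with a repeated index vanishes. The same argument applied to $P(e_i,e_j,e_l)$ gives $P=0$. Thus $Q=bQ_0$ with $b$ smooth.

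*Step 3: the value of $b$.* The tensor $Q_0$ is built from $g$ and $C$, so $\bar\nabla Q_0$ is linear in $\bar\nabla C=bQ_0$. The Ricci identity for $C$ therefore has the form
$$db(X)\,Q_0(Y,\cdot)-db(Y)\,Q_0(X,\cdot)+b^2\,\Omega(X,Y)=R(X,Y)\cdot C,$$
where $\Omega$ depends only on $k$ and on the values of $g$ and $C$ at the point. The same identity for $\Phi$, where $b=-\frac12$, shows that $\Omega(X,Y)=4R(X,Y)\cdot C$. Hence
$$db(e_1)\,Q_0(e_2,\cdot)-db(e_2)\,Q_0(e_1,\cdot)=(1-4b^2)\,R(e_1,e_2)\cdot C .\tag{11}$$
The right side vanishes on $(e_i,e_i,e_i)$, because $e_i\circ e_i=\lambda_ie_i$ and $R(e_1,e_2)$ is skew. For $i=1,2$ this gives
$$\Delta_1\big(\gamma_{12}\,db(e_1)-db(e_2)\big)=0,\qquad\Delta_2\big(db(e_1)-\gamma_{12}\,db(e_2)\big)=0 .$$
So $db(e_1)=db(e_2)=0$, and both sides of (11) vanish.

The operator $R(e_1,e_2)$ generates the rotations of the plane spanned by $e_1,e_2$. The restriction of $C$ to this plane is nonzero, and the rotation by $\pi$ changes its sign. So $R(e_1,e_2)\cdot C\ne0$. Thus $b=\pm\frac12$, and the sign is constant by continuity. ∎

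**Proof of Theorem 3.1.** By Corollary 3.7, only the case where all the $B_i$ vanish remains. By Lemma 3.2, a fully internal chart always falls into this case. We show that it leads to $F_1$, $F_2$ or $F_3$.

Conjugation changes the sign of $Q$ and preserves $Q_0$, so we may assume $Q=-\frac12Q_0$. By (5), this equation determines all higher derivatives from the second and third. After a translation, $F$ therefore equals $\Phi$ up to an affine function.

It remains to identify $\mathcal A$ and $E$. The bilinear form $E(XY)$ on $\mathcal A$ is nondegenerate. It is positive definite if $k=1$, and has exactly one positive square if $k=-1$. Also $e_i^2=\lambda_ie_i+k$ in $\mathcal A$, so $e_i$ is a combination of $1$ and an idempotent whenever $\Delta_i>0$.

Suppose that all $\Delta_i>0$. Then $\mathcal A$ is spanned by idempotents, so $\mathcal A\cong\mathbb R^{d+1}$ and
$$E(e^X)=\sum_{r=0}^d m_re^{x_r}.$$
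If $k=1$, all the $m_r$ are positive. If $k=-1$, one of them, say $m_0$, is positive and the others are negative. The functions $\theta_r=x_r-x_0+\log|m_r/m_0|$, $r\geq1$, are affine coordinates on $\ker E$. In them, $\Phi$ is $F_1$ or $F_2$, up to an affine function.

Suppose instead that $\Delta_d=0$. Then $1,e_1,\dots,e_{d-1}$ span a subalgebra isomorphic to $\mathbb R^d$, with primitive idempotents $\pi_0,\dots,\pi_{d-1}$. The element $\epsilon=e_d-\lambda_d/2$ has square zero. It spans the nilradical, since the nilradical meets that subalgebra trivially. So one idempotent, say $\pi_0$, fixes $\epsilon$ and the others kill it. For $X=\sum_r x_r\pi_r+y\epsilon$ we get
$$E(e^X)=e^{x_0}\big(m_0+yE(\epsilon)\big)+\sum_{r=1}^{d-1}m_re^{x_r},\qquad m_r=E(\pi_r).$$
For the form $E(XY)$, the plane spanned by $\pi_0,\epsilon$ is orthogonal to the other $\pi_r$ and contains the isotropic vector $\epsilon$. Hence $E(\epsilon)\ne0$, $k=-1$, and $m_r<0$ for $r\ge1$. In the coordinates $\theta_r=x_r-x_0+\log|m_r|$ and $\theta_d=m_0+yE(\epsilon)$, the function $\Phi$ is $F_3$, up to an affine function. ∎

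Read backwards, these formulas show that $F_1,F_2,F_3$ have the form $\Phi$ near every point. They thus have constant nonzero curvature, and so are indecomposable. The generator $F_4$ is indecomposable for $d\ge3$ because the Lorentz cone is not a product. The four are pairwise inequivalent: curvature separates all pairs except $F_2$ and $F_3$, and their algebras differ.

## 4 Applications to symmetrized Kullback–Leibler centroids

On an exponential family with log normalizer $F$, the symmetrized Kullback–Leibler divergence is $S_F$ [9].

### 4.1 Centroids of histograms

Positive normalized histograms $q=(q^{(0)},\dots,q^{(d)})$ correspond to $F_1$ through $\theta_j=\log(q^{(j)}/q^{(0)})$.

**Theorem 4.1.** *Every ratio $q^{(r)}/q^{(s)}$ is fully internal. With at least four bins, every internal function without critical points is a strictly monotone function of one such ratio.*

**Proof.** The first claim is Theorem 2.2 with $s$ as the reference bin.

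For the second, identify a tangent vector $X$ at $q$ with the function $r\mapsto\partial_X\log q^{(r)}$, which has mean zero under $q$. The algebra (10) is then $\mathbb R^{d+1}$ with the pointwise product. If $X\in\mathrm{Ann}$, then $XY$ is constant for every $Y$ of mean zero. Choosing $Y$ nonzero at a given bin and zero at another shows that $X=0$.

The curvature is constant, so Lemma 3.6 forces $B=0$ everywhere. Hence $\mathbb R1\oplus T$ is a subalgebra of codimension one. A unital subalgebra that separates all bins is the whole algebra, so $T=\{X:X_r=X_s\}$ for some pair $r\neq s$, as in [10]. By continuity, the pair does not depend on $q$. The function is thus constant on the connected level sets of $q^{(r)}/q^{(s)}$. It is strictly monotone in this ratio because it has no critical point. ∎

The differentials of $d$ ratios are independent exactly when the corresponding pairs form a spanning tree on the bins. With at least four bins, the internal coordinate systems are therefore indexed by spanning trees, up to reordering and monotone changes of each coordinate. The natural parameters used in [9] correspond to a star.

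### 4.2 Centroids of multivariate normals

**Theorem 4.2.** *For centered bivariate normals $\mathcal N(0,\Sigma)$, the functions $\det\Sigma$, $\Sigma_{11}/\mathrm{Tr}\,\Sigma$ and $\Sigma_{12}/\mathrm{Tr}\,\Sigma$ form an internal chart. For centered normals on $\mathbb R^m$ with $m\ge3$, and for the family of all normals on $\mathbb R^m$ with $m\ge2$, every internal function is constant.*

**Proof.** The centered family has dual generator $-\frac12\log\det\Sigma$. For $m=2$, we have $\det\Sigma=[\theta,\theta]$ with
$$\theta=\big(\tfrac12(\Sigma_{11}-\Sigma_{22}),\ \Sigma_{12},\ \tfrac12\mathrm{Tr}\,\Sigma\big).$$
Theorem 2.2 gives the first claim.

A nonconstant internal function has a regular point, which we move to $\mathcal N(0,\mathrm{Id})$ by an affine map of the sample space. Tangent vectors there are the statistics $v^\top x+\frac12x^\top Ax$ with $A$ symmetric. We write them $X=(v,A)$, with $v=0$ in the centered case. Their second and third cumulants give
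$$|X|^2=\|v\|^2+\tfrac12\mathrm{Tr}A^2,\qquad C(X,X,X)=3v^\top Av+\mathrm{Tr}A^3,$$
$$(v,A)\circ(w,M)=(Aw+Mv,\;vw^\top+wv^\top+AM+MA).$$
By Lemmas 3.2 and 3.3, one of three things happens: this algebra has a proper nonzero ideal $K$, or $C$ vanishes on the hyperplane $T$, or $B=0$. We exclude each.

*Ideals.* In the centered case, the algebra is the simple Jordan algebra of symmetric matrices [5]. In the full family, multiplication by $(0,\mathrm{Id})$ sends $(v,A)$ to $(v,2A)$, so an ideal is the sum of a vector part and a matrix part. Since $(0,A)\circ(w,0)=(Aw,0)$, a nonzero ideal contains some $(v,0)\ne0$. It then contains all $(Mv,0)$ and all their products, which span the algebra.

*Vanishing on a hyperplane.* In this case $C$ would have a linear factor. In the full family, so would its part of highest degree in $v$, namely $3v^\top Av$. That polynomial is irreducible, being linear in $A$ with coprime coefficients. In the centered case, restricting to diagonal $A$ would give a linear factor of $\sum_iA_{ii}^3$, which is irreducible for $m\ge3$.

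*The case $B=0$.* Write $N=(w,M)$, with $M$ diagonal after a rotation. The form
$$C(N,X,X)=v^\top Mv+2w^\top Av+\mathrm{Tr}(MA^2)$$
must vanish on $T=\{w^\top v+\frac12\mathrm{Tr}(MA)=0\}$. Take $v=0$ and let $A$ have one symmetric pair of off-diagonal entries. This gives $M_{ii}+M_{jj}=0$ for $i\ne j$. So $M=0$ if $m\ge3$, which excludes the centered case.

If $m=2$ and $M\ne0$, every $v$ extends to some $(v,A)\in T$. Varying $A_{12}$ gives $w_1v_2+w_2v_1=0$ for all $v$, so $w=0$. The vectors $(v,0)\in T$ then give $M=0$, a contradiction.

Thus $M=0$ and $w\ne0$. Choose $v\ne0$ with $w^\top v=0$, and $A=vw^\top+wv^\top$. Then $X\in T$, but $C(N,X,X)=2\|v\|^2\|w\|^2\ne0$. ∎

## Appendix A. Natural parameters and the bivariate case

Suppose that the coordinates $\theta_1,\dots,\theta_d$ themselves are internal, and write $\eta=\theta'$. Their level sets are totally geodesic hyperplanes, so all the $B_i$ vanish by (3). This says that $\partial H_{jl}/\partial\eta_i=0$ for $i\ne j,l$. In particular, $H_{jj}$ depends only on $\eta_j$. For log normalizers, this last property defines the diagonal families of [2].

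One such family shows that Theorem 3.1 needs $d\ge3$. For $\omega>0$ with $\omega\ne1$, consider the log normalizer of two interacting bits,
$$F(\theta)=\log\big(1+e^{\theta_1}+e^{\theta_2}+\omega e^{\theta_1+\theta_2}\big).$$
Conditioning on the second bit gives
$$\eta_1=(1-\eta_2)\,\frac{e^{\theta_1}}{1+e^{\theta_1}}+\eta_2\,\frac{\omega e^{\theta_1}}{1+\omega e^{\theta_1}} .$$
The right side is increasing in $\theta_1$ and affine in $\eta_2$. So $\theta_1\le s$ and $\theta_1\ge s$ are affine inequalities in $\eta$, and the same holds for $\theta_2$. By Theorem 2.1, the natural parameters form a fully internal chart.

The gradient domain is a square, so $F$ could only decompose along the coordinate axes. It does not, since $H_{12}\ne0$. Finally, the two domains of $F$ are a plane and a square, which is not the case for any of $F_1,\dots,F_4$, even after an affine change. So $F$ is equivalent to none of them.
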